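# ScaledGD Below the Target Rank: One Lyapunov Function and a Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Anonymous (2026) proved that randomly initialized scaled gradient descent (ScaledGD) converges linearly to a best rank-$k$ approximation of a positive semidefinite matrix, for every step size in $(0,1)$, provided there is an eigengap at rank $k$. We give a short, self-contained proof of the full theorem. The key observation is that one ratio of determinants decreases at every nonstationary step. This gives well-posedness and shows that every accumulation point is a fixed point. Two compactness arguments then exclude the saddles and give convergence, with a smaller contraction factor than the original one. The proof needs no separate estimates for scale and subspace, no Łojasiewicz-type inequality, and no stable-manifold theorem.

## 1 Introduction

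ScaledGD is a preconditioned gradient method for low-rank factorization (Tong et al., 2021). For a positive semidefinite target $M\in\mathbb R^{n\times n}$ and the loss $\frac14\|M-XX^\top\|_F^2$ on $\mathbb R^{n\times k}$, it reads

$$X_{t+1}=(1-\eta)X_t+\eta MX_t(X_t^\top X_t)^{-1}.\tag{1}$$

When $k$ is below the rank of $M$, the iteration must find both the leading subspace and the correct scale on it. Anonymous (2026, Theorem 3.1) showed that it almost surely does so for every $\eta\in(0,1)$.

Their proof writes (1) as gradient descent on an auxiliary objective. That objective can increase along the iteration, so they follow the subspace and the scale separately. A chain of summability estimates gives convergence to a critical point, and a center-stable theorem identifies the limit. This suggests a question:

*Does a single quantity decrease along ScaledGD for all step sizes in $(0,1)$?*

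We exhibit such a quantity and build the proof on it.

**Contributions.**

- *(i) A global Lyapunov function.* Lemma 4.1 gives an explicit potential, independent of $\eta$, that decreases at every nonstationary step.
- *(ii) Saddle avoidance before convergence.* Proposition 5.3 shows directly that almost no trajectory accumulates at a saddle. Convergence near nonoptimal critical points therefore never has to be proved.
- *(iii) Convergence and rate together.* Proposition 5.4 shows that the step lengths eventually shrink geometrically, which yields both the limit and the rate.

Apart from linear algebra and calculus, we use only Fubini's theorem, the inverse function theorem, and the fact that a nonzero polynomial vanishes on a null set.

## 2 Related work

The closest work is Anonymous (2026), which contains the only earlier proof of the theorem that we know of. Table 1 compares the two arguments.

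Table 1: Ingredients of the two proofs. Numbers in the middle column refer to that paper.

| Task | Anonymous (2026) | This paper |
|---|---|---|
| Full rank and approach to the fixed points | Spectral bounds, determinant ascent, matrix-logarithm contraction (B.1–B.4) | One potential |
| Convergence to a possibly nonoptimal point | Multi-level Polyak–Łojasiewicz (PL) inequality, finite length (B.5–B.6) | Not needed |
| Exclusion of saddles | Cited center-stable criterion (B.7–B.8) | Two-point comparison and Fubini |
| Linear rate | Local PL inequality, sufficient decrease (A.10, B.9) | Ratio of successive steps |

**Underparameterized ScaledGD.** Li et al. (2025) analyze (1) under a weak optimality criterion that does not single out the leading subspace. Jedra & Shah (2025) prove global convergence for $k=1$ and $\eta=1/2$ through a link with Heron's square-root method. That link also motivates our potential.

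We keep five elementary ingredients of Anonymous (2026) and prove each again. They are the change of coordinates, the density of the initialization, the linearization at fixed points, the invertibility of the Jacobian at large scale, and inequality (9) below, which is their (102) in different notation.

**Subspace tracking.** In the coordinates of §4, ScaledGD is the batch form of the NIC algorithm of Miao & Hua (1998). Hua & Chen (2004) recorded its convergence for every fixed step size in $(0,1)$ as an open problem.

**Saddle avoidance.** The usual results use center-stable manifolds or sets to exclude convergence to an unstable fixed point (Lee et al., 2016; Panageas & Piliouras, 2017; Cheridito et al., 2024; Muşat & Boumal, 2026). We follow these works in covering the saddles by countably many balls and pulling null sets back along the iteration. Lemma 5.2 is an elementary form of the classical invariant-cone argument (Hirsch et al., 1977). The principle behind it, that growth persists once it begins, is also familiar from geometric analysis (Simon, 1983).

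## 3 Setting and Main Result

**→ Problem and Initialization.** Write $M=U\Lambda U^\top$, where $U\in\mathbb R^{n\times d}$ has orthonormal columns and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d>0$. Put $\lambda_{d+1}:=0$, fix $1\le k\le d$, and assume

$$\delta:=\frac{\lambda_k-\lambda_{k+1}}{\lambda_k}>0.$$

Let $U_k$ and $\Lambda_k$ collect the first $k$ eigenpairs. The best rank-$k$ approximation is $M_k=U_k\Lambda_kU_k^\top$, and its factors form the set $\mathcal X_\star=\{U_k\Lambda_k^{1/2}R:R\in O(k)\}$. Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product.

The initialization is that of Anonymous (2026). Fix $\beta>1$. Let $G\in\mathbb R^{n\times k}$ and $S_{\rm init}\in\mathbb S^k_{++}$ be independent random matrices with densities, where $I\prec S_{\rm init}^2\prec\beta I$, and set

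$$X_0=MG(G^\top MG)^{-1/2}S_{\rm init}.\tag{2}$$

**→ Convergence of the Iterates.** Define

$$\theta:=\max\{|1-2\eta|,\ 1-\eta\delta\},\qquad \rho_\eta:=\Big(1-\tfrac12\eta(1-\eta)\delta\Big)^{1/2}.$$

**Theorem 3.1** (Global linear convergence). *Fix $0<\eta<1$ and initialize (1) by (2). Almost surely, all iterates have full column rank and converge to some $X_\star\in\mathcal X_\star$. Moreover, for each $\rho\in(\theta,1)$ there are almost surely finite random constants $C_X,C_M$ with*

$$\|X_t-X_\star\|\le C_X\rho^t,\qquad\|X_tX_t^\top-M_k\|\le C_M\rho^t\qquad(t\ge0).\tag{3}$$

*In particular, (3) holds for $\rho=\rho_\eta$. The same conclusions hold whenever $X_0=UA_0$ and $A_0\in\mathbb R^{d\times k}$ has a density.*

The case $\rho=\rho_\eta$ is Theorem 3.1 of Anonymous (2026), and the last sentence covers their Corollary B.10. Sections 4 and 5 state the steps of the argument, and Appendix A proves them in full.

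## 4 The Lyapunov structure of ScaledGD

**→ Whitened Coordinates.** Let $\mathcal U\subset\mathbb R^{d\times k}$ be the open set of matrices of rank $k$. If $X_t=U\Lambda^{1/2}Z_t$ with $Z_t\in\mathcal U$, then $X_t^\top X_t=Z_t^\top\Lambda Z_t$. Hence (1) gives $X_{t+1}=U\Lambda^{1/2}Z_{t+1}$, where

$$Z_{t+1}=T(Z_t),\qquad T(Z):=(1-\eta)Z+\eta\Lambda Z(Z^\top\Lambda Z)^{-1}.\tag{4}$$

A point $P\in\mathcal U$ is fixed exactly when $\Lambda P=P(P^\top\Lambda P)$. Multiplying this equation by $P^\top$ forces $P^\top P=I$. The fixed points thus form the compact set

$$\mathcal F=\{P:\ P^\top P=I,\ \ \Lambda P=P(P^\top\Lambda P)\}$$

of orthonormal bases of $k$-dimensional invariant subspaces of $\Lambda$. Let $\mathcal Z_\star\subseteq\mathcal F$ consist of the orthonormal bases of the span of the first $k$ coordinate vectors. Then $\mathcal X_\star=U\Lambda^{1/2}\mathcal Z_\star$.

**→ The Potential.** For $d=k=1$, the map is $T(z)=(1-\eta)z+\eta/z$. It sends $z>0$ to a point between $z$ and $1/z$. The convex function $z+1/z$ has equal values at these two endpoints, so it cannot increase. The matrix analogue is

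$$\Phi(Z):=\frac{\det(I+Z^\top Z)}{\sqrt{\det(Z^\top\Lambda Z)}}.\tag{5}$$

**Lemma 4.1** (Strict descent). *Let $0<\eta<1$ and $Z\in\mathcal U$. Then $T(Z)\in\mathcal U$, and $\Phi(T(Z))<\Phi(Z)$ unless $T(Z)=Z$.*

The proof finds a matrix $B\succ0$ such that one step multiplies the denominator of (5) by at least $\det B$ and the numerator by at most $\det B$.

**→ Compactness of Trajectories.** The potential blows up both at infinity and at rank deficiency. The invariance argument of LaSalle (1976) then gives the following.

**Corollary 4.2** (Accumulation at fixed points). *Every trajectory of (4) stays in a compact subset of $\mathcal U$, and all its accumulation points lie in $\mathcal F$.*

## 5 Global convergence analysis

By Corollary 4.2, it remains to understand $T$ near $\mathcal F$. We first show that the accumulation points are almost surely optimal, and only then prove convergence. The step size $\eta\in(0,1)$ is fixed from now on.

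### 5.1 Dynamics near the fixed points

Write $J_P:=DT(P)$ for the derivative at $P\in\mathcal F$.

**Lemma 5.1** (Linearization). *There is a number $a>1$ such that the following hold for every $P\in\mathcal F$.*

*(i) $J_P$ is self-adjoint, and neither $a$ nor $-a$ is an eigenvalue.*

*(ii) If $P\notin\mathcal Z_\star$, then $J_P$ has an eigenvalue greater than $a$.*

*(iii) If $P\in\mathcal Z_\star$ and $P^\top E$ is symmetric, then $\|J_PE\|\le\theta\|E\|$.*

With this $a$, call a pair $Z,Z'\in\mathcal U$ *expanding* if

$$\|T(Z)-T(Z')\|>a\|Z-Z'\|.\tag{6}$$

**Lemma 5.2** (Expansion persists). *There is a compact neighborhood $\mathcal N\subset\mathcal U$ of $\mathcal F$ such that $T$ maps every expanding pair in $\mathcal N$ to an expanding pair.*

### 5.2 Optimal accumulation points and the linear rate

Two points whose trajectories stay in $\mathcal N$ cannot form an expanding pair, since their distance would grow without bound. Near a saddle, each line in an unstable direction therefore contains at most one such point. Fubini's theorem turns this into a statement about measure.

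**Proposition 5.3** (Saddle avoidance). *For Lebesgue-almost every $Z_0\in\mathcal U$, all accumulation points of $(Z_t)$ lie in $\mathcal Z_\star$.*

At an optimal point, the only eigendirections that $J_P$ does not contract are rotations of the basis. Each step of (4) is orthogonal to the rotations of the current iterate, and this gives the rate.

**Proposition 5.4** (Linear convergence). *If all accumulation points of $(Z_t)$ lie in $\mathcal Z_\star$, then $Z_t$ converges to some $Z_\star\in\mathcal Z_\star$, and $\|Z_t-Z_\star\|=O(\rho^t)$ for every $\rho\in(\theta,1)$.*

Theorem 3.1 follows from these two propositions because $Z_0$ has a density (§A.7).

## 6 Conclusion

The whole interval $0<\eta<1$ is admissible for ScaledGD because the potential (5) decreases throughout it. Given this fact, one linearization and two compactness arguments prove global linear convergence. As in the original theorem, the constants $C_X,C_M$ are not quantified. The separate rectangular and explicit rank-one results of Anonymous (2026) are not treated here.

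## A Proofs

We use the following fact twice. Let $F$ be continuously differentiable near $P$, and let $V_m\ne V_m'$ both tend to $P$. Integrating $DF$ along the segment between them shows that

$$\frac{V_m-V_m'}{\|V_m-V_m'\|}\to E\quad\Longrightarrow\quad\frac{F(V_m)-F(V_m')}{\|V_m-V_m'\|}\to DF(P)E.\tag{7}$$

### A.1 Proof of Lemma 4.1

Put $W=Z^\top Z$, $S=Z^\top\Lambda Z$ and $Y=\Lambda ZS^{-1}$. Then $Z^\top Y=I$ and $Z_+:=T(Z)=(1-\eta)Z+\eta Y$. The matrices

$$A:=Z^\top Z_+=(1-\eta)W+\eta I,\qquad B:=Y^\top Z_+=(1-\eta)I+\eta Y^\top Y\tag{8}$$

are positive definite. In particular, $Z_+$ has rank $k$.

**Step 1: the denominator.** Since $Z^\top\Lambda Z_+=SY^\top Z_+=SB$,

$$Z_+^\top\Lambda Z_+-BSB=(Z_+-ZB)^\top\Lambda(Z_+-ZB)\succeq0.\tag{9}$$

Taking determinants gives

$$\sqrt{\det(Z_+^\top\Lambda Z_+)}\ \ge\ \det B\,\sqrt{\det S}.\tag{10}$$

**Step 2: the numerator.** Likewise, $Y^\top Y-W^{-1}=(Y-ZW^{-1})^\top(Y-ZW^{-1})\succeq0$. As $A$ commutes with $W$, this gives

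$$B\succeq(1-\eta)I+\eta W^{-1}=A^{1/2}W^{-1}A^{1/2},\qquad\text{so}\qquad A^{1/2}B^{-1}A^{1/2}\preceq W.$$

Adding the two matrices in (8), we also have

$$A+B=I+(1-\eta)Z^\top Z+\eta Y^\top Y=I+Z_+^\top Z_++\eta(1-\eta)(Y-Z)^\top(Y-Z).$$

If $Z_+\ne Z$, the last term is positive semidefinite and nonzero. Therefore

$$\det(I+Z_+^\top Z_+)<\det(A+B)=\det B\,\det(I+A^{1/2}B^{-1}A^{1/2})\le\det B\,\det(I+W).$$

Dividing by (10) gives $\Phi(Z_+)<\Phi(Z)$. ∎

### A.2 Proof of Corollary 4.2

If $Z$ has singular values $\sigma_1,\dots,\sigma_k$, then $Z^\top\Lambda Z\preceq\lambda_1Z^\top Z$ gives

$$\Phi(Z)\ge\lambda_1^{-k/2}\prod_{i=1}^k(\sigma_i+\sigma_i^{-1}).$$

Every factor in the product is at least $2$. Thus $\Phi(Z_t)\le\Phi(Z_0)$ keeps the singular values of $Z_t$ in a compact subinterval of $(0,\infty)$, which proves the first claim.

If $P$ is an accumulation point, so is $T(P)$. Both $\Phi(P)$ and $\Phi(T(P))$ equal the limit of the monotone sequence $\Phi(Z_t)$. Lemma 4.1 then gives $T(P)=P$. ∎

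### A.3 Proof of Lemma 5.1

**Step 1: the spectrum.** Complete $P$ to an orthogonal matrix $[P,P_\perp]$. Then $\Lambda P=PS$ and $\Lambda P_\perp=P_\perp S_\perp$, where $S=P^\top\Lambda P$ and $S_\perp=P_\perp^\top\Lambda P_\perp$. The eigenvalues of $S$ and $S_\perp$ together are $\lambda_1,\dots,\lambda_d$. (If $k=d$, the terms involving $P_\perp$ are absent.) Differentiating (4) gives

$$J_PE=(1-\eta)E-\eta PE^\top P+\eta(I-PP^\top)\Lambda ES^{-1}.$$

In the orthogonal coordinates $E=PC+P_\perp N$, this is the map

$$(C,N)\longmapsto\big((1-\eta)C-\eta C^\top,\ \ (1-\eta)N+\eta S_\perp NS^{-1}\big).$$

It is self-adjoint. It multiplies skew-symmetric $C$ by $1$ and symmetric $C$ by $1-2\eta$. On the $N$ block its eigenvalues are $1-\eta+\eta\nu/\mu$, where $\mu$ and $\nu$ range over the eigenvalues of $S$ and $S_\perp$ respectively.

**Step 2: the three claims.** All these eigenvalues lie in a finite subset of $(-1,\infty)$ that does not depend on $P$. Choose $a>1$ so that $(1,a]$ misses this set. This proves (i).

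If $\nu\le\mu$ for all pairs, then $S$ has eigenvalues $\lambda_1,\dots,\lambda_k$, and the eigengap forces $P\in\mathcal Z_\star$. So for $P\notin\mathcal Z_\star$ some pair has $\nu>\mu$. The corresponding eigenvalue exceeds $1$, and hence exceeds $a$. This proves (ii).

For $P\in\mathcal Z_\star$, every pair has $\nu/\mu\le1-\delta$, so the eigenvalues on the $N$ block lie in $(0,1-\eta\delta]$. Since $C=P^\top E$, (iii) follows. ∎

### A.4 Proof of Lemma 5.2

Suppose no such neighborhood exists. Then there are expanding pairs $V_m,V_m'$, with both points approaching $\mathcal F$, whose images are not expanding. By (6), $V_m\ne V_m'$. Pass to a subsequence along which

$$V_m\to P\in\mathcal F,\qquad V_m'\to P'\in\mathcal F,\qquad\frac{V_m-V_m'}{\|V_m-V_m'\|}\to E.$$

In the limit, (6) gives $\|P-P'\|\ge a\|P-P'\|$, so $P=P'$. Write $J=J_P$. Applying (7) to $T$ and to $T\circ T$ yields

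$$\|JE\|\ge a,\qquad\|J^2E\|\le a\|JE\|.$$

Since $J$ is self-adjoint and $\|E\|=1$,

$$\|J^2E-a^2E\|^2=\|J^2E\|^2-2a^2\|JE\|^2+a^4\le a^4-a^2\|JE\|^2\le0.$$

Thus $a^2$ is an eigenvalue of $J^2$, contradicting Lemma 5.1(i). ∎

### A.5 Proof of Proposition 5.3

**Step 1: trapped points near saddles form a null set.** Let $\mathcal K$ be the closed set of points whose entire trajectory lies in $\mathcal N$. It contains no expanding pair. Otherwise, by Lemma 5.2, the distance between the two trajectories would grow by a factor of at least $a$ at every step, inside the bounded set $\mathcal N$.

Let $P\in\mathcal F\setminus\mathcal Z_\star$. By Lemma 5.1(ii) and continuity, there are a unit vector $E$ and an open ball $\mathcal B\subset\mathcal U$ around $P$ such that $\langle E,DT(Z)E\rangle>a$ for all $Z\in\mathcal B$. If $Z$ and $Z+sE$ lie in $\mathcal B$ with $s>0$, integration gives

$$\|T(Z+sE)-T(Z)\|\ge\langle E,\,T(Z+sE)-T(Z)\rangle>as,$$

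so they form an expanding pair. Hence the Borel set $\mathcal K\cap\mathcal B$ meets each line parallel to $E$ at most once. It is null by Fubini's theorem.

Countably many such balls cover $\mathcal F\setminus\mathcal Z_\star$. If $\mathcal O$ denotes their union, then $\mathcal K\cap\mathcal O$ is null.

**Step 2: preimages of null sets are null.** The second term of $T$ in (4) is homogeneous of degree $-1$, so $DT(rZ)\to(1-\eta)\,\mathrm{Id}$ as $r\to\infty$. The rational function $\det DT$ is therefore not identically zero, and it vanishes only on a null set. By the inverse function theorem, the rest of $\mathcal U$ is covered by countably many open sets on which $T$ is a diffeomorphism onto its image. Thus the preimage of a null set under $T$, and hence under each iterate $T^t$, is null.

**Step 3: conclusion.** By Corollary 4.2, every trajectory eventually stays in $\mathcal N$, and hence in $\mathcal K$. If it has an accumulation point outside $\mathcal Z_\star$, it also visits $\mathcal O$ infinitely often. Its starting point then lies in the null set $\bigcup_{t\ge0}(T^t)^{-1}(\mathcal K\cap\mathcal O)$. ∎

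### A.6 Proof of Proposition 5.4

Fix $\rho\in(\theta,1)$ and put $\Delta_t=Z_{t+1}-Z_t$. By (8), the matrix $Z_t^\top\Delta_t=\eta(I-Z_t^\top Z_t)$ is symmetric.

Suppose that $\|\Delta_{t+1}\|>\rho\|\Delta_t\|$ for infinitely many $t$. For these $t$ we have $\Delta_t\ne0$, because $\Delta_{t+1}=T(Z_{t+1})-T(Z_t)$. Along a subsequence of them, $Z_t\to P\in\mathcal Z_\star$ and $\Delta_t/\|\Delta_t\|\to E$. Then $P^\top E$ is symmetric and $Z_{t+1}\to T(P)=P$. Now (7) gives $\|J_PE\|\ge\rho>\theta\|E\|$, contradicting Lemma 5.1(iii).

Hence $\|\Delta_{t+1}\|\le\rho\|\Delta_t\|$ for all large $t$. So $Z_t$ converges to a limit $Z_\star$, which lies in $\mathcal Z_\star$ by hypothesis, and $\|Z_t-Z_\star\|\le\sum_{s\ge t}\|\Delta_s\|=O(\rho^t)$. ∎

### A.7 Proof of Theorem 3.1

**Step 1: the initial point has a density.** If $X_0=UA_0$, then $Z_0=\Lambda^{-1/2}A_0$ has a density because $A_0$ does.

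For (2), put $V=\Lambda^{1/2}U^\top G$. This is the image of $G$ under a linear surjection, so it has a density and lies in $\mathcal U$ almost surely. Then $X_0=U\Lambda^{1/2}Z_0$ with $Z_0=V(V^\top V)^{-1/2}S_{\rm init}$. The smooth map

$$(V,S)\longmapsto\big(V(V^\top V)^{-1/2}S,\ (V^\top V)^{1/2}\big)$$

of $\mathcal U\times\mathbb S^k_{++}$ is its own inverse, so it is a diffeomorphism. It therefore sends $(V,S_{\rm init})$ to a pair with a density, whose first component is $Z_0$.

**Step 2: convergence and rates.** In both cases $Z_0\in\mathcal U$ almost surely, so every $X_t=U\Lambda^{1/2}Z_t$ has rank $k$ by Lemma 4.1. Propositions 5.3 and 5.4 give, almost surely, a limit $X_\star=U\Lambda^{1/2}Z_\star\in\mathcal X_\star$ with $\sup_t\rho^{-t}\|X_t-X_\star\|<\infty$ for every $\rho\in(\theta,1)$. This is the first bound in (3). The second follows from $X_\star X_\star^\top=M_k$ and

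$$\|X_tX_t^\top-X_\star X_\star^\top\|\le(\|X_t\|+\|X_\star\|)\,\|X_t-X_\star\|.$$

Finally, $\rho_\eta\in(\theta,1)$, because

$$1-\theta^2\ \ge\ \min\{4\eta(1-\eta),\ \eta\delta\}\ >\ \tfrac12\eta(1-\eta)\delta\ =\ 1-\rho_\eta^2\ >\ 0.\qquad∎$$
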